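# Higher-Order Unification with Bounded Argument Use: Decidable for Rational Terms, Undecidable for Finite Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pfenning extended Miller's pattern unification to rational (cyclic) λ-terms. We drop the pattern restriction. Metavariables may be applied to arbitrary terms, and we instead bound how often a solution uses each variable for which β-reduction can substitute a term. Over a finite signature with a constant of each base type, we prove that this problem is decidable at every order for rational and for infinite solutions. If solutions must be finite, it is undecidable at order three. For infinite solutions, decidability persists when contractive recursive definitions take arbitrary arguments of base type. Up to order four, it also persists under a more liberal kind of bound, which every productive rational term meets for some value of the bound.

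## 1 Introduction

Logical frameworks rely on unification for proof search and type reconstruction. Since higher-order unification is undecidable [Huet 1973; Goldfarb 1981], implementations concentrate on *patterns*, in which a metavariable is applied only to distinct bound variables [Miller 1991]. For the framework CoLF [Chen and Pfenning 2023a], whose terms may be circular, Chen and Pfenning [2023b] showed that pattern unification remains decidable. Their pattern restriction applies both to metavariables and to recursively defined constants.

Simple problems fall outside this fragment. The equations

$$H\,0 \doteq \mathit{cons}\ 0\ (H\,0),\qquad H\,(s\,0)\doteq \mathit{cons}\ (s\,0)\ (H\,(s\,0)) \tag{1}$$

apply $H$ to terms that are not variables. Their only solution is the infinite term $H=\lambda x.\,\mathit{cons}\ x\ (\mathit{cons}\ x\ \cdots)$. The definition

$$\underline{up}\ x =_d \mathit{cons}\ x\ (\underline{up}\,(s\,x)) \tag{2}$$

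is also excluded, and its unfolding is not rational.

In this paper, we allow arbitrary arguments and restrict how a solution uses them. We distinguish two kinds of bound variables. A variable bound in an argument of a constructor, such as $y$ in $\mathit{lam}\,(\lambda y.\,T)$, is only ever renamed. We call such variables *names*. Pattern arguments are names as well. The remaining variables can be replaced by terms, and we call them *ordinary*. Our bounds concern ordinary variables only, so they place no restriction on a pattern problem.

Throughout, the signature is finite and has a constant of each base type, and recursive definitions are contractive. We prove the following.

1. **Bounded duplication is decidable at every order** (Theorem 3.6). Given $k$, we can decide whether a problem has a possibly infinite unifier in which every ordinary variable occurs at most $k$ times. Recursive definitions may take pattern arguments and arbitrary arguments of base type, as in (2). If they take only pattern arguments, every solvable instance has a rational solution within the bound.
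2. **Cyclic use of arguments can be allowed up to order four** (Theorem 3.6). We define the *weight* of a solution, which counts repeated uses in a cycle only once. Every productive rational term has finite weight, and the solution of (1) has weight two. For metavariables of order at most four, the duplication bound may be replaced by a weight bound without losing decidability.
3. **Infinite solutions and bounds are both needed** (Theorems 4.1 and 4.2). At order three, the problem is undecidable if solutions must be finite, even for $k=1$. It is also undecidable if the bound is removed.

For patterns, the requirement that terms of inductive type be finite can be checked after unification. Results 1 and 3 show that beyond patterns this requirement turns a decidable problem into an undecidable one.

The decision procedure rests on two facts. First, the part of a bounded solution that leads to ordinary variables has a finite description, and once this part is fixed, what remains is a pattern problem. Second, bounded terms form a compact space when infinite terms are admitted, so an unsolvable problem already fails at some finite depth.

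We first solve pattern problems with unrestricted arguments to recursion constants, relative to an equality test (Section 2), and then use this to solve bounded problems (Section 3). In each case we formulate the problem, give the algorithm with an example, and prove it correct. Section 4 contains the undecidability results.

## 2 Pattern Unification with Non-Pattern Recursion

### 2.1 Problem Formulation

Fix a finite signature of simply typed *constructors* that includes a constant $e_o$ of each base type $o$. Base types have order 1. The order of $\tau_1\to\dots\to\tau_n\to o$ is one more than the largest order of a $\tau_i$. Terms are β-normal and η-long, and are taken modulo α-conversion. An overline denotes a list.

Variables are divided into *names* $u,v,w,y,z$ and *ordinary variables* $x,f$. A *rigid head* $h$ is a constructor or a name. Metavariables $F,G,H$ and recursion constants $\underline r$ take a list of pattern arguments, written in brackets, followed by ordinary arguments.

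$$
\begin{array}{ll}
\text{Terms} & T ::= h\,(\lambda\bar y_1.T_1)\cdots(\lambda\bar y_n.T_n)\ \mid\ x\,\bar U\ \mid\ \underline r[\bar h]\,\bar U\ \mid\ F[\bar h]\,\bar U\\
\text{Arguments} & U ::= \lambda\bar x.\,T\\
\text{Contexts} & \Delta ::= [\,]\ \mid\ \Delta,\ T\doteq T'\ \mid\ \Delta,\ \underline r[\bar y]\,\bar x =_d T
\end{array}
$$

Every $T$ has base type. Each recursion constant has one definition. Its body has no free variables except the parameters, and it is *contractive*: it has a rigid head. Equations have no free ordinary variables, and their free names stand for outermost λ-binders. In an *input*, each bracket lists distinct names. Other brackets arise only inside our algorithms. We omit empty brackets.

Every simply typed unification problem can be written in this way with empty brackets. Variables bound outermost or in an argument of a rigid head are names, and the others are ordinary. The problems of Chen and Pfenning [2023b] are those with no ordinary variables or arguments.

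A context is *rational* if no recursion constant has ordinary parameters. It is *algebraic* if all such parameters have base type. The *order* of a metavariable is one more than the largest order of its ordinary parameters, or 1 if there are none.

We write $[\bar U/\bar x]T$ for hereditary substitution, that is, substitution followed by normalization [Watkins et al. 2002]. We write $[\bar h/\bar y]T$ for replacement of names. Both preserve the grammar. We will use the following observation.

> **(†)** Suppose that in a term all free ordinary variables, and all ordinary parameters of recursion constants and metavariables, have base type. Then the term has no ordinary λ-binder.

Indeed, no head could take a topmost such binder as an argument.

### 2.2 Term Equality and Unifiers

A *tree* is a possibly infinite term with finitely many free variables. It is built from rigid heads, ordinary heads, and *leaves* $G[\bar h]$, where $G$ has no ordinary parameters. Trees must be *productive*: every infinite path contains infinitely many rigid heads. A tree is *ground* if it contains no metavariable.

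The *observation* of a tree at depth $d$ counts rigid heads only:

$$
\begin{aligned}
\lfloor T\rfloor_0&=\bot, & \lfloor h\,(\lambda\bar y_i.T_i)_i\rfloor_{d+1}&=h\,(\lambda\bar y_i.\lfloor T_i\rfloor_d)_i,\\
\lfloor G[\bar h]\rfloor_{d+1}&=G[\bar h], & \lfloor x\,(\lambda\bar x_i.T_i)_i\rfloor_{d+1}&=x\,(\lambda\bar x_i.\lfloor T_i\rfloor_{d+1})_i .
\end{aligned}
$$

Observations are finite by König's lemma. When computing with them, we treat $\bot$ as a constant. Write $T\approx_d T'$ if $\lfloor T\rfloor_d=\lfloor T'\rfloor_d$. A compatible sequence of observations over a fixed finite set of free variables determines a unique tree.

**Lemma 2.1.** *For finite trees, $T\approx_d T'$ and $\bar U\approx_d\bar U'$ imply $[\bar U/\bar x]T\approx_d[\bar U'/\bar x]T'$.*

*Proof.* We use induction on the largest order of $\bar x$ and then on $T$, for all $d$ at once. Let $d>0$, so that $T$ and $T'$ have the same head. Leaves are unaffected. For a rigid head, apply the inner hypothesis at depth $d-1$. For an ordinary head outside $\bar x$, apply it at depth $d$.

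Suppose the head is $x_i$, with $U_i=\lambda\bar x'.S$ and $U_i'=\lambda\bar x'.S'$. The substituted arguments agree at depth $d$ by the inner hypothesis. They are then substituted for $\bar x'$ in $S\approx_d S'$. Either $\bar x'$ is empty, or it has smaller order and the outer hypothesis applies. ∎

We can therefore define substitution on all trees by

$$\big\lfloor[\bar U/\bar x]T\big\rfloor_d=\big\lfloor[\lfloor\bar U\rfloor_d/\bar x]\lfloor T\rfloor_d\big\rfloor_d .$$

Lemma 2.1 and the usual identity and composition laws carry over, since they can be checked at each depth.

A *value* is a closed abstraction $\lambda[\bar y]\bar x.\,T$ of a tree. An *assignment* $\theta$ gives each metavariable a value of its type. Given values for the recursion constants too, we evaluate a term bottom-up. A symbol with value $\lambda[\bar y]\bar x.\,T$, applied to $\bar h$ and to evaluated arguments $\bar U$, yields $[\bar U/\bar x][\bar h/\bar y]T$.

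Evaluating the bodies of the definitions gives new values for the recursion constants. Because the bodies have rigid heads, this operation takes values that agree at depth $d$ to values that agree at depth $d+1$. Hence the definitions have a unique solution. We write $[\![T]\!]\theta$ for the result of evaluating $T$ with this solution.

A *unifier* is a ground assignment $\theta$ with $[\![T]\!]\theta=[\![T']\!]\theta$ for every equation $T\doteq T'$. For a tree $T$, we write $T\eta$ for the replacement of its leaves according to an assignment $\eta$, and similarly $\theta\eta$.

**Lemma 2.2.**

1. *The observation of $[\![T]\!]\theta$ at depth $d$ is determined by, and computable from, the observations of $\theta$ at depth $d$.*
2. *Evaluation commutes with substitution for variables.*
3. *$([\![T]\!]\theta)\eta=[\![T]\!](\theta\eta)$.*

*Proof.* (1) Each evaluation step respects $\approx_d$. Iterating the definitions $d$ times from arbitrary finite values gives their solution up to $\approx_d$.

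(2) This follows from the composition law, since values are closed.

(3) Replacing leaves respects $\approx_d$ and commutes with substitution on finite trees, hence on all trees. It therefore commutes with evaluation steps, and takes the solution of the definitions under $\theta$ to their solution under $\theta\eta$. ∎

Now suppose that no metavariable has ordinary parameters. The *expansion* $\exp(T)$ is the evaluation of $T$ under $G\mapsto\lambda[\bar y].\,G[\bar y]$. By Lemma 2.2, $[\![T]\!]\theta=\exp(T)\theta$. We call the context a *pattern context* if every leaf in the expansion of a side of an equation lists distinct names.

This condition holds for inputs. Their evaluation only renames the name parameters of closed values injectively.

The *equality test* asks whether $\exp(T)=\exp(T')$, for terms without free ordinary variables. We use the following published result.

> It is decidable whether two terms generate the same infinite tree under a finite system of contractive first-order definitions without binders.

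Courcelle [1978] reduced this question to the equivalence of deterministic pushdown automata, which Sénizergues [2001] proved decidable. See also Jančar [2012].

**Theorem 2.3.** *The equality test is decidable for algebraic pattern contexts.*

*Proof.* By (†), the only ordinary variables are base-type parameters of definitions. We remove the names by coloring them.

For each type $\tau$ of a name in the problem, introduce two symbols $0_\tau,1_\tau$, called colors. Let $\gamma$ map names to colors or constructors of their type, and let it fix constructors. Define

$$
\begin{aligned}
\big(h\,(\lambda\bar y_i.T_i)_i\big)^\gamma&=\gamma(h)\big(T_i^{\gamma,\delta}\big)_{i,\delta}, & x^\gamma&=x,\\
(\underline r[\bar h]\,\bar T)^\gamma&=\underline r_{\gamma(\bar h)}(\bar T^\gamma), & G[\bar h]^\gamma&=G_{\gamma(\bar h)} .
\end{aligned}
$$

Here $\delta$ ranges, in a fixed order, over all assignments of colors to $\bar y_i$, and each $G_{\gamma(\bar h)}$ is a new constant. A definition $\underline r[\bar y]\bar x=_dT$ becomes the finitely many first-order definitions $\underline r_{\gamma(\bar y)}(\bar x)=T^\gamma$.

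The translation commutes with unfolding a call, because names bound in the body are not free in the arguments. Thus $T^\gamma$ generates $\exp(T)^\gamma$, where trees are translated by the same clauses.

Equal expansions have equal translations. Conversely, consider a topmost difference between two expansions. It is visible under every coloring unless it is a difference between names of the same type, occurring as heads or in corresponding places of two leaves. In that case, give two such names different colors. Each is free or bound on the path to the difference, and the translation offers every coloring of the bound ones.

Hence $\exp(T)=\exp(T')$ exactly when $T^\gamma$ and $T'^\gamma$ generate the same tree for each of the finitely many colorings of the free names. ∎

For rational contexts, the translated definitions have no parameters, and the test is bisimilarity of finite graphs.

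### 2.3 The Algorithm

The algorithm repeatedly tests the equations of a pattern context for equality. If all of them hold, it succeeds.

Otherwise, it finds a topmost difference between the two expansions of some equation by breadth-first search. This is effective because unfolding a call once exposes a rigid head. The search yields terms $S,S'$ denoting the two subtrees at that position. Each is a leaf or has a rigid head.

Up to symmetry, the first applicable rule below is used. To *prune* a parameter is to replace the metavariable everywhere by a fresh one without that parameter.

- **(CLASH)** If both terms have rigid heads, fail.
- **(SAME)** If $S=G[\bar y]$ and $S'=G[\bar z]$, choose $i$ with $y_i\ne z_i$ and prune parameter $i$ of $G$.
- **(SCOPE)** If $S=G[\bar y]$ and a name $z\notin\bar y$ is free in $\exp(S')$, find an occurrence of $z$. If it is a head, fail. If it is argument $i$ of a leaf $H[\bar w]$, prune parameter $i$ of $H$.
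- **(LINK)** If $S=G[\bar y]$ and $S'=H[\bar w]$, replace $G$ everywhere by $\lambda[\bar y].\,H[\bar w]$.
- **(FOLD)** If $S=G[\bar y]$ and $S'$ has a rigid head, turn $G$ into a recursion constant with definition $G[\bar y]=_dS'$.

The condition of (SCOPE) is decided by the equality test. A name $z$ is free in $\exp(S')$ exactly when replacing it by a fresh name changes the expansion.

In (FOLD), the term $S'$ may still mention names outside $\bar y$ that disappear in its expansion. To close the definition, we replace these by fresh *dummy* constructors. Unifiers continue to range over the original signature.

For example, take definition (2) and the equation $\underline{up}\,G\doteq\mathit{cons}\ G\ (\underline{up}\,G)$. The expansions first differ in their second elements, $s\,G$ and $G$. Rule (FOLD) defines $G=_ds\,G$. Both sides now denote the stream that repeats $s\,(s\,\cdots)$, and the next equality test succeeds.

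### 2.4 Correctness of the Algorithm

**Theorem 2.4 (Correspondence).** *If a rule fails, there is no unifier. Otherwise it produces a pattern context whose unifiers induce exactly the unifiers of the previous context. No dummy occurs in the expansion of a side of an equation.*

*Proof.* The path to the chosen position consists of rigid heads, so every unifier $\theta$ satisfies $[\![S]\!]\theta=[\![S']\!]\theta$. This justifies (CLASH).

For (SAME), an occurrence of parameter $i$ in $\theta(G)$ would produce the distinct heads $y_i$ and $z_i$ at the same position.

For (SCOPE), $z$ is not free in $[\![G[\bar y]]\!]\theta$. It therefore cannot be a head in $\exp(S')$, and $\theta(H)$ cannot use a parameter that receives it.

In the last two rules, all free names of $\exp(S')$ belong to the list $\bar y$ of distinct names. Every unifier therefore satisfies

$$\theta(G)=\lambda[\bar y].\,\exp(S')\theta. \tag{3}$$

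This justifies (LINK). Pruning and (LINK) clearly keep the names in each leaf distinct.

For (FOLD), take any assignment to the other metavariables and extend it by the value of the new recursion constant $G$. By uniqueness of solutions to definitions, every term has the same meaning in the old context under the extension as in the new context. The extension satisfies (3), since the dummies replace names absent from $\exp(S')$.

Conversely, an assignment satisfying (3), together with the old values of the recursion constants, solves the new definitions. It is therefore the extension of its restriction.

Finally, the new expansion of $G[\bar y]$ is the limit of repeatedly substituting $\exp(S')$ for its own $G$-leaves. Every stage is free of dummies and has distinct names in each leaf, so the limit has these properties too. ∎

**Theorem 2.5 (Termination and Correctness).** *Given the equality test, the algorithm decides whether a pattern context has a unifier. If it has one, the algorithm returns a finitely presented assignment whose ground instances are exactly the unifiers. Rational contexts remain rational, and algebraic contexts remain algebraic.*

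*Proof.* Every rule that does not fail decreases $\sum_G(1+\operatorname{arity}(G))$, where the sum is over metavariables. On success, the equations hold under every assignment to the remaining metavariables. Theorem 2.4 then shows that the recorded replacements and definitions describe all unifiers. The new definitions have no ordinary parameters. ∎

## 3 Bounded Higher-Order Unification

### 3.1 Problem Formulation

Metavariables may now have ordinary parameters of any type. Let $M=\lambda[\bar y]\bar x.\,T$ be a value. By a subtree of $M$ we mean a subtree of $T$ of base type. Its free variables are among the parameters and the finitely many variables bound above it.

We call $M$ *$k$-duplicating* if each ordinary binder, including each parameter in $\bar x$, binds at most $k$ occurrences. Names are unrestricted. The class of these values is $\mathcal D_k$.

A subtree is *active* if an ordinary variable occurs in it. It is a *joint* if its head is an ordinary variable or at least two of its children are active.

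A *renaming* is a permutation of variables that preserves types, preserves the distinction between names and ordinary variables, and fixes the parameters $\bar x$. Two subtrees are *similar* if a renaming takes one to the other. The *weight* of $M$ is the number of similarity classes of its joints. The class of values of weight at most $k$ is $\mathcal W_k$.

For example, the solution of (1) is in no $\mathcal D_k$. It has weight two, because its only joints are $x$ and its own body.

A value is *rational* if it has finitely many subtrees up to similarity. This agrees with the usual notion for productive terms: fixing $\bar x$ and the kinds of the free variables splits each class of subtrees into only finitely many. Every rational value has finite weight.

An instance of *bounded unification* is an input $\Delta$ together with a class $\mathcal K_F$, either some $\mathcal D_k$ or some $\mathcal W_k$, for each metavariable $F$. It asks for a unifier with $\theta(F)\in\mathcal K_F$ for all $F$. Values without ordinary parameters contain no ordinary variables, so they belong to every class.

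### 3.2 Preprocessing

A *template* is a rational value whose leaves list distinct names. It can be written

$$\lambda[\bar y]\bar x.\ \mathbf{letrec}\ \big(\underline q_i[\bar y_i]\,\bar x_i=_dB_i\big)_{1\le i\le n}\ \mathbf{in}\ B_0 . \tag{4}$$

The bodies $B_1,\dots,B_n$ have rigid heads and may mention $\bar x$. Each call passes distinct variables outside $\bar x$.

To obtain this form, take one $\underline q_i$ for each class of subtrees with a rigid head. Its parameters are the free variables of a representative, other than $\bar x$. Its body is that representative, cut off at the next rigid heads, and is finite by productivity. Conversely, every expression (4) unfolds to a rational value, since unfolding only renames variables. We write finite templates without definitions.

A template is *admissible* for $\mathcal D_k$ if it is finite and $k$-duplicating. It is admissible for $\mathcal W_k$ if it has weight at most $k$.

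Admissibility is decidable. Up to renaming, the subtrees of (4) are given by the reachable subterms of the $B_i$. Activity is a reachability question. Similarity is decided by trying the finitely many bijections between free variables and testing equality of regular Böhm trees [Huet 1998].

**Lemma 3.1.** *The ground values in $\mathcal D_k$, or in $\mathcal W_k$, are exactly the ground instances of the templates admissible for that class.*

*Proof.* Instantiating leaves introduces no ordinary variables, so it leaves the positions of ordinary heads and joints unchanged. It also commutes with renamings, so similar joints remain similar. Thus instances of admissible templates belong to the class.

For the converse, let $V$ be a ground value in the class. We first show that it has finitely many active subtrees up to similarity.

Suppose $V\in\mathcal D_k$. An occurrence of a variable of type $\tau$ binds, in its arguments, variables of certain types $\tau_{ij}$ of smaller order. Define

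$$N(\tau)=k\Big(1+\sum_{i,j}N(\tau_{ij})\Big).$$

Every ordinary variable descends from a parameter in this way. The number of ordinary occurrences is therefore at most

$$m=\sum_{x\in\bar x}N(\text{type of }x). \tag{5}$$

So $V$ has finitely many active positions.

Suppose $V\in\mathcal W_k$. An active subtree that is not a joint has exactly one active child. Following such children reaches a joint in finitely many steps, because an ordinary variable occurs at a finite depth. Every active subtree lies on one of these chains, starting at the root or at a child of a joint. Similar joints have similar children, and there are at most $k$ classes of joints. The claim follows.

A maximal inactive subtree is the root or a child of an active subtree, so these also fall into finitely many classes. For each class, choose a representative $A$ and list its free names as $\bar z$. Take a fresh metavariable $G_A$ and put $\eta(G_A)=\lambda[\bar z].\,A$. Form $M$ from $V$ by replacing each maximal inactive subtree $\pi A$, where $\pi$ is a renaming, by $G_A[\pi\bar z]$.

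The list $\pi\bar z$ is determined by $\pi A$, since every name in $\bar z$ occurs in $A$. The replacement is therefore well defined and commutes with renamings. Hence similar active subtrees remain similar. It follows that $M$ is rational and lies in the same class as $V$. It is finite in the case of $\mathcal D_k$, and $M\eta=V$. ∎

Fixing templates turns a bounded problem into a pattern problem.

**Lemma 3.2.** *Let $\sigma$ assign a template to each metavariable of an input $\Delta$. One can compute a pattern context $\Delta[\sigma]$, over the metavariables in the leaves of $\sigma$, such that $\eta$ unifies $\Delta[\sigma]$ exactly when $\sigma\eta$ unifies $\Delta$. Moreover:*

1. *If $\Delta$ is algebraic and infinite templates are used only at order at most four, then $\Delta[\sigma]$ is algebraic.*
2. *If $\Delta$ is rational and infinite templates are used only at order at most three, then $\Delta[\sigma]$ is rational.*

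*Proof.* Temporarily allow $\mathbf{letrec}$ blocks as terms of base type. A block is interpreted by the unique solution of its definitions, as in Section 2.2. This solution may contain variables from the enclosing scope.

Hereditary substitution passes into the bodies of a block and never substitutes for its recursion constants. Its usual termination argument, by induction on types and then on terms, is unchanged, and bodies keep their rigid heads. It still commutes with evaluation, because substituting into the solution of a block gives a solution of the substituted block, and that solution is unique.

Working bottom-up in $\Delta$, replace each $F[\bar h]\bar U$ by the body of (4), with $\bar h$ and $\bar U$ substituted for the parameters. Then lift all local definitions to the top level. To do so, name the bound variables apart. Give each local constant, as additional parameters, all variables in scope at its block, and pass these unchanged in its calls. Abstracting the local solutions over the added parameters solves the lifted definitions. By uniqueness, lifting preserves meaning.

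Call the result $\Delta[\sigma]$. The translation of a side $T$ has expansion $[\![T]\!]\sigma$. Its leaves list distinct names, because this holds in $\sigma$ and the brackets of the input rename injectively. So $\Delta[\sigma]$ is a pattern context. Lemma 2.2(3) gives the correspondence of unifiers.

For (1), the ordinary parameters of a metavariable of order at most four have order at most three. All ordinary variables bound inside its value therefore have base type. Hence every local constant $\underline q_i$ has only base-type ordinary parameters.

After all templates have been substituted, the argument for (†) shows that no ordinary λ-binder remains. The only ordinary variables are then the base-type parameters of global and local definitions. Lifting adds only such variables and names.

For (2), a value of order at most three binds no ordinary variables in its body. Neither global nor local constants then have ordinary parameters, and lifting adds only names. ∎

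### 3.3 The Algorithm

Templates let us search for a solution. To search for a refutation, we describe each class by its observations.

**Lemma 3.3.** *For each metavariable $F$, one can compute finite sets $P_d(F)$ of ground observations at depth $d$ such that:*

1. *observing a member of $P_{d+1}(F)$ at depth $d$ gives a member of $P_d(F)$;*
2. *a ground value $V$ is in $\mathcal K_F$ if and only if $\lfloor V\rfloor_d\in P_d(F)$ for all $d$.*

*Proof.* We first find a bound $m$ on the number of consecutive ordinary heads on a path. For $\mathcal D_k$, use (5).

For $\mathcal W_k$, take $m=k$. Among $k+1$ consecutive subtrees with ordinary heads, two would be similar. Repeating the path between them would give an infinite path with no rigid head, contradicting productivity.

Let $Q_d$ be the set of observations at depth $d$ of ground values that obey this bound. These are the well-typed finite values that obey it and have $\bot$ exactly at the positions below $d$ rigid heads. Indeed, any such value can be completed using the constants $e_o$. Their height is at most $d(m+1)$, and each position has finitely many possible heads. So $Q_d$ is finite and computable.

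For $\mathcal D_k$, let $P_d(F)$ consist of the $k$-duplicating members of $Q_d$. Both claims are immediate.

For $\mathcal W_k$, call two subtrees of an observation *apart* if, under every renaming of the first, they disagree at a position where neither is $\bot$. Only the induced partial map between their finite sets of free variables matters, so apartness is decidable. Let $P_d(F)$ consist of the members of $Q_d$ that do not have $k+1$ pairwise apart joints.

Joints and apartness persist in deeper observations, and apart subtrees cannot be completed to similar ones. This proves (1) and the forward direction of (2).

For the reverse direction, suppose $V$ has $k+1$ pairwise dissimilar joints. Each is visibly a joint at some depth. For each pair, finitely many partial maps between free variables need to be considered, and each produces a disagreement at a finite position. In a sufficiently deep observation, all the pairs are therefore apart. ∎

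Enumerate all choices $\sigma_1,\sigma_2,\dots$ of admissible templates for the metavariables, allowing repetitions. In round $d=1,2,\dots$, the algorithm performs two steps.

- **(TRY)** Run the algorithm of Section 2.3 on $\Delta[\sigma_d]$. If it succeeds, instantiate its remaining metavariables with the constants $e_o$, obtaining $\eta$, and return $\sigma_d\eta$.
- **(REFUTE)** Compute the set $E_d$ of choices $\vartheta(F)\in P_d(F)$ for which $[\![T]\!]\vartheta\approx_d[\![T']\!]\vartheta$ holds for every equation of $\Delta$. If $E_d$ is empty, fail.

Consider problem (1). With the bound $\mathcal W_2$, step (TRY) succeeds on the template

$$\lambda x.\ \mathbf{letrec}\ \underline q=_d\mathit{cons}\ x\ \underline q\ \mathbf{in}\ \underline q .$$

With the bound $\mathcal D_k$, agreement at depth $d$ forces the first $d-1$ elements of the stream to be $x$. Thus (REFUTE) reports failure by round $k+2$.

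### 3.4 Correctness of the Algorithm

**Theorem 3.4 (Soundness).** *An assignment returned by (TRY) is a unifier within the bounds. If (REFUTE) reports failure, there is no such unifier.*

*Proof.* The first claim follows from Lemmas 3.1 and 3.2 and Theorem 2.5. For the second, the observations at depth $d$ of a bounded unifier belong to $E_d$, by Lemmas 2.2(1) and 3.3(2). ∎

**Theorem 3.5 (Termination).** *Given the equality test, the algorithm terminates.*

*Proof.* Each round terminates. Suppose that no $E_d$ is empty. These sets are finite, and observation maps $E_{d+1}$ into $E_d$. König's lemma gives a compatible sequence $\vartheta_d\in E_d$, whose limit is a ground assignment $\theta$.

By Lemma 3.3(2), $\theta$ meets the bounds. By Lemma 2.2(1), it makes the sides of every equation agree at every depth, so it is a unifier.

Apply Lemma 3.1 to each metavariable, using disjoint leaf symbols. This gives $\theta=\sigma\eta$ for an admissible choice $\sigma$. By Lemma 3.2, $\eta$ unifies $\Delta[\sigma]$. So (TRY) succeeds no later than the round in which $\sigma$ is enumerated. ∎

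**Theorem 3.6 (Decidability).**

1. *Bounded unification is decidable relative to the equality test for pattern contexts.*
2. *It is decidable outright for algebraic contexts in which every metavariable either has a duplication bound, or has order at most four and a weight bound.*
3. *If the context is rational and weight bounds are used only at order at most three, then a bounded unifier exists if and only if a rational one exists within the same bounds. The algorithm computes such a rational unifier.*

*Proof.* Part (1) is Theorems 3.4 and 3.5. For (2), every equality test concerns an algebraic context, by Lemma 3.2(1) and Theorem 2.5. Theorem 2.3 decides these tests.

For (3), the pattern contexts are rational, by Lemma 3.2(2) and Theorem 2.5. Unfolding their definitions only replaces names by names or by constructors from a finite set. Hence the values of $\eta$ are rational. Inserting them into the leaves of a template gives a rational value. ∎

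## 4 Limits of Decidability

### 4.1 Finite Unifiers

The proof of Theorem 3.5 passes to a limit, which may be infinite. The next theorem shows that no other argument could decide the finite case.

**Theorem 4.1.** *Over the signature*

$$\mathit{lam}:(o\to o)\to o,\qquad c:o\to o\to o\to o,\qquad e:o,$$

*it is undecidable whether an input has a finite 1-duplicating unifier. This holds for inputs with no recursion constants, empty brackets, and metavariables of order at most three. The same is true for each bound $\mathcal D_k$ with $k\ge1$ and each bound $\mathcal W_k$ with $k\ge3$.*

*Proof.* We reduce from the solvability, in positive integers, of systems of equations $m=1$, $p=m+n$ and $p=mn$ [Matiyasevich 1970]. Write $\ell\,T$ for $\mathit{lam}\,(\lambda y.T)$ with $y$ fresh.

**Numerals.** The finite solutions of

$$N\,(\ell\,z)\doteq\ell\,(N\,z)$$

are exactly the values $\lambda x.\,\ell^i x$. These values clearly solve it. Conversely, let $\lambda x.T$ be a finite solution with $T\ne x$. Then $T=\mathit{lam}\,(\lambda y.T')$ and $[\ell z/x]T'=[z/x]T$. The right side does not contain $y$, so $T=\ell\,T'$. Thus $\lambda x.T'$ is a smaller solution, and induction applies.

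For each unknown $n$, introduce such a metavariable and let it represent $\ell^{n-1}$. We may now use $\ell^{n-1}$, $\ell^n$ and $\ell^{n+1}$ in equations. The constraints $m=1$ and $p=m+n$ become $\ell^m z\doteq\ell\,z$ and $\ell^p z\doteq\ell^m(\ell^n z)$.

**A nonlinear constraint.** Let $s,t,a,b$ be positive numbers represented in this way. Take a fresh metavariable $X$ with parameters

$$f_1:o\to o,\qquad f_2:o\to o\to o\to o,\qquad f_3:o\to o .$$

Using free names $y_1,y_2$, impose

$$
\begin{aligned}
&X\ (\lambda x.\,y_1x)\ (\lambda x_1x_2x_3.\,y_2\,x_1x_2)\ (\lambda x.\,e)\\
&\qquad\doteq\ \ell^{a-1}\,\mathit{lam}\big(\lambda u.\,y_1\,(\ell^{b-1}\,\mathit{lam}(\lambda w.\,y_2\,u\,w))\big)
\end{aligned}\tag{6}
$$

and

$$
\begin{aligned}
&\ell^{s-1}\,\mathit{lam}\big(\lambda z.\ X\ (\lambda x.\,\ell^t x)\ (\lambda x_1x_2x_3.\,\ell\,x_3)\ (\lambda x.\,c\,z\,x\,e)\big)\\
&\qquad\doteq\ X\ (\lambda x.\,\ell^s x)\ (\lambda x_1x_2x_3.\,\ell^{t+1}(c\,x_1x_2x_3))\ (\lambda x.\,e).
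\end{aligned}\tag{7}
$$

We claim that (6) and (7) have a finite solution exactly when

$$a=rs\ \text{ and }\ b>rt\qquad\text{for some } r\ge1. \tag{8}$$

The names $y_1,y_2$ do not occur in the value of $X$. Comparing heads in (6) therefore shows that its body must have the form

$$\mathit{lam}\,\lambda u_1.\cdots\mathit{lam}\,\lambda u_a.\ f_1\big(\mathit{lam}\,\lambda w_1.\cdots\mathit{lam}\,\lambda w_b.\ f_2\,u_a\,w_b\,L\big).$$

Every choice of $L$ satisfies (6).

Both sides of (7) now begin with $a+b+s+t+1$ binders, which we call $v_1,v_2,\dots$ in order. They correspond to the old names as follows.

| | $z$ | $u_i$ | $w_j$ |
|---|---|---|---|
| left side | $v_s$ | $v_{s+i}$ | $v_{s+a+t+j}$ |
| right side | | $v_i$ | $v_{a+s+j}$ |

Write $L'$ and $L''$ for the instances of $L$ on the left and on the right. For $1\le i\le a$ and $1\le j\le b$, let $C(i,j,L)$ be the condition

$$L'=c\ v_i\ v_{a+s+j}\ L''.$$

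Equation (7) is equivalent to $C(a,b,L)$.

A term headed by $f_1$ or $f_2$ has a left instance headed by $\mathit{lam}$. A term headed by $f_3$ has a left instance headed by $c$. Consequently, only a name can have a name as its left instance, and $C(i,j,L)$ requires $L$ to have head $f_3$ or $c$. The table gives the following two cases.

- If $L=f_3\,Q$, the condition reads $c\,v_s\,Q'\,e=c\,v_i\,v_{a+s+j}\,e$. It holds exactly when $i=s$, $j>t$ and $Q=w_{j-t}$.
- If $L=c\,P\,Q\,L_1$, it holds exactly when $i>s$, $j>t$, $P=u_{i-s}$, $Q=w_{j-t}$ and $C(i-s,j-t,L_1)$.

By induction, a finite $L$ with $C(i,j,L)$ exists exactly when $i=rs$ and $j>rt$ for some $r\ge1$. This proves the claim.

**Multiplication.** To express $p=mn$, impose (8) twice, with

$$(s,t,a,b)=(m,1,p,n+1)\qquad\text{and}\qquad(s,t,a,b)=(1,m,n,p+1).$$

The first says that $m$ divides $p$ and $p\le mn$. The second says that $p\ge mn$.

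Every finite unifier thus gives a solution of the arithmetic system. Conversely, each solution of that system gives a finite unifier in which every variable occurs at most once and every value has at most three joints. This unifier meets all the stated bounds. ∎

### 4.2 Unbounded Unifiers

**Theorem 4.2.** *Without bounds, it is undecidable whether a rational context with metavariables of order at most three has a unifier. It is also undecidable whether it has a rational unifier.*

*Proof.* Take $n$ Wang tiles, with their colors as constants of type $o$, and a binary constructor $\mathit{cons}$. Let $\bar N,\bar S,\bar E,\bar W$ list the north, south, east and west colors of the tiles. Let $F$ have parameters $f:o\to o\to o$ and $x_1,\dots,x_n:o$, and let $Z$ have none. Consider the context

$$
\begin{gathered}
\underline s[z]=_d\mathit{cons}\ z\ \underline s[z],\qquad
\underline r[y,z]=_d\mathit{cons}\ (y\ z\ \underline s[z])\ \underline r[y,z],\\
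F\,(\lambda x\,x'.\,y\,x\,x')\ z\cdots z\ \doteq\ \underline r[y,z],\\
F\,(\lambda x\,x'.\,x')\,\bar W\ \doteq\ F\,(\lambda x\,x'.\,\mathit{cons}\,x\,x')\,\bar E,\\
F\,(\lambda x\,x'.\,x')\,\bar S\ \doteq\ \mathit{cons}\ Z\ \big(F\,(\lambda x\,x'.\,x')\,\bar N\big).
\end{gathered}
$$

The first equation says that the body of $F$ is a stream whose element $j$ has the form

$$f\ x_{t(-1,j)}\ \big(\mathit{cons}\ x_{t(0,j)}\ (\mathit{cons}\ x_{t(1,j)}\ \cdots)\big).$$

For all $i,j\ge0$, the second equation matches the west color of $t(i,j)$ with the east color of $t(i-1,j)$. The third matches the south color of $t(i,j+1)$ with the north color of $t(i,j)$.

A unifier therefore gives a tiling of a quadrant, and hence, by compactness, a tiling of the plane. A tiling of the plane conversely gives a unifier. Tilability is undecidable [Berger 1966].

If the unifier is rational, its sequence of rows and each of its finitely many distinct rows are ultimately periodic. This yields a periodic tiling of the plane. A periodic tiling conversely gives a rational unifier. Periodic tilability is undecidable as well [Gurevich and Koryakov 1972]. ∎

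## 5 Related Work

Our starting point is the rational pattern unification of Chen and Pfenning [2023b]. Their decision problem is the case of Theorem 3.6 without ordinary arguments. Our division into names and ordinary variables follows the prepattern variables of CoLF [Chen and Pfenning 2023a]. Productive trees and Lemma 2.1 are adapted from Chen [2023], where only constructors contribute to observation depth. The underlying metric view of infinite trees goes back to Arnold and Nivat [1980].

The closest decidability results concern finite terms. Schmidt-Schauß [2004] proved bounded second-order unification decidable, and Levy et al. [2006] proved it NP-complete for bounds written in unary. Schmidt-Schauß and Schulz [2005] treated all orders by bounding the number of λ-abstractions and bound variables in a unifier. Their bound also counts names, so it limits the number of object-level binders in a solution. Theorem 4.1 shows that this part of their restriction cannot be dropped for finite terms, while Theorem 3.6 shows that it can be dropped for infinite terms.

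The term "$k$-duplicating" comes from the matching result of Dougherty and Wierzbicki [2002], who apply the restriction to every binder. Context unification [Jeż 2019] requires an argument to occur exactly once. That condition is not preserved by limits, so our method does not apply to it. Libal and Miller [2016] and Niederhauser and Middeldorp [2026] extend finite patterns by syntactic conditions on arguments.

Several individual techniques are borrowed:

- Pruning is due to Miller [1991].
- Repairing a first difference by a cyclic substitution appears in Jančar's [2012] equivalence proof.
- Coloring names is a data-independence argument in the sense of Wolper [1986]. Clairambault and Murawski [2013] give a general representation of Böhm trees by recursion schemes.
- Lemma 3.2 uses λ-lifting [Johnsson 1985] and the familiar correspondence between the types of fixed points and the orders of schemes [Damm 1982].
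- Combining compactness with finitely described solutions follows Wang's [1961] approach to tiling.
- The numerals in Theorem 4.1 follow Goldfarb [1981].

Xiao and Sun [2026] report that equivalence of general higher-order recursion schemes is undecidable. Our unconditional results use equivalence only for first-order schemes.

## 6 Conclusion

Over rational terms, higher-order unification with arbitrary arguments is decidable at every order once the duplication of ordinary variables is bounded. Over finite terms, the same problem is undecidable at order three. For infinite solutions, our procedure also handles algebraic definitions, and weight bounds up to order four.

The termination proof gives no complexity bound, and finding one remains open. We also leave open whether weight bounds give decidability above order four.
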